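# Minimax estimation of the spectrum of a graphon from one large graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks are often compared through their eigenvalues. For a random network, these eigenvalues are noisy versions of those of the underlying model. We determine how accurately the whole spectrum of a graphon can be estimated from one graph with $n$ vertices and degree scale $d$. If the eigenvalues decay like $j^{-1/q}$, the minimax risk in $\ell_p$, for $p>q$, has order
$$\big(\min\{d\log^2 d,\ n\log n\}\big)^{-\frac12(1-q/p)}.$$
The case $q=2$ covers every graphon. The bounds match up to constants at all densities, and a polynomial-time algorithm attains the rate.

## 1. Introduction.

Eigenvalues describe a graph without reference to its vertex labels, and spectral distances are a common way to compare networks [26]. Under a latent variable model, the quantity of interest is the spectrum of the integral operator that generates the graph. This paper finds the minimax rate for estimating that spectrum.

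We consider graphs with $n$ vertices whose edge probabilities are at most $\rho$. Our only condition on the density is that $d=n\rho$ exceeds a constant.

The difficulty comes from eigenvalues smaller than about $d^{-1/2}$. They are hidden in the bulk of the adjacency spectrum, and they can be numerous enough to dominate the loss. We show that their distribution can be recovered on a finer scale. The argument has three parts: (1) suitable combinations of long cycle counts estimate smooth spectral sums with small variance; (2) random complex vertex weights evaluate these combinations in polynomial time; (3) two families of stochastic block models with prescribed eigenvalues show that no finer scale can be reached.

## 2. State of the Art.

Koltchinskii and Giné [13] proved that the spectrum of a sampled kernel matrix converges in $\ell_2$ to that of the integral operator. The fluctuations of individual large eigenvalues are studied in [1, 7, 8]. These limit theorems concern a fixed kernel.

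De Castro, Lacour and Pham Ngoc [11] estimate the whole spectrum from one graph. For dense geometric graphs of Sobolev smoothness $s$ on a $k$-dimensional sphere, they obtain the $\ell_2$ rate $(\log n/n)^{s/(2s+k)}$. Eigenvalue thresholding [9, 28] also discards everything below the noise level. In our setting it gives the rate $d^{-\frac12(1-q/p)}$, up to logarithmic losses. To our knowledge, neither a faster estimator nor a matching lower bound was known for the classes studied here.

The closest sharp results are those of Thépaut and Verzelen [23], who use polynomial approximation to estimate the singular values of a matrix observed in Gaussian noise of known variance. In a random graph the variances are unknown and unequal, and sampling the vertices adds a second source of noise. Estimating the spectral density of a fixed graph from local queries [10, 18] is a different problem.

We borrow several techniques. Unbiased cycle statistics appear in [5, 14]. The gain from $n$ to $n\log n$ is known for sorted discrete distributions [12, 25]. Priors with matching moments come from [6, 17, 27], and our second moment calculation is of the kind used in [20]. Random roots of unity were used to count short cycles in [19]. The sampling estimate in Theorem 2 is a graphon version of the results of [4, 22].

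## 3. Main Contributions.

We give matching upper and lower bounds, including the logarithmic factors. They show a transition at $\rho\asymp1/\log n$. Below this density, edge noise limits the resolution to $1/(\sqrt d\log d)$. Above it, vertex sampling limits the resolution to $1/\sqrt{n\log n}$.

The upper bound rests on a variance inequality for cycle statistics of unbounded length, valid for every graphon. Color coding [2] would evaluate these statistics in time exponential in the cycle length. We approximate them in polynomial time.

We also obtain the minimax rates for the spectral distance between two networks and for the noiseless kernel problem of [13]. In the latter problem, the eigenvalues of the kernel matrix are not rate optimal.

## 4. Notations.

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Its integral operator is $T$. A kernel on a finite probability space, that is, a stochastic block model, is identified with a step graphon.

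**Definition 1 (Spectrum).** We write $\sigma(W)=(\lambda_i)_{i\in\mathbb Z\setminus\{0\}}$. Here $\lambda_1\ge\lambda_2\ge\dots$ are the positive eigenvalues of $T$ and $\lambda_{-1}\le\lambda_{-2}\le\dots$ are the negative ones. Both lists are padded with zeros. We use the same convention for symmetric matrices.

By rearrangement, $\|\sigma(W)-\sigma(W')\|_p$ is the smallest $\ell_p$ cost of a matching between the two zero-padded spectra.

Let $\phi_i$ be orthonormal eigenfunctions for the nonzero eigenvalues. For $x$ in a set of full measure,
$$W(x,\cdot)=\sum_i\lambda_i\phi_i(x)\phi_i\ \text{ in }L^2,\qquad \sum_i\lambda_i^2\phi_i(x)^2\le1.\tag{1}$$

**Definition 2 (Random graph).** Draw independent uniform points $x_1,\dots,x_n$ in $[0,1]$. Given these points, join each pair $u\ne v$ independently with probability $P_{uv}=\rho W(x_u,x_v)$, and put $P_{uu}=0$. Only the adjacency matrix $A$ is observed. The number $\rho\in(0,1]$ is known.

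We set
$$d=n\rho,\qquad n_*=\min\{d\log^2d,\ n\log n\}.$$
Logarithms are natural, and $\|\cdot\|$ is the operator norm.

## 5. The spectrum estimation problem

Fix $0<q\le2$, a finite $p\ge1$ with $p>q$, and $R\ge1$. The constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $p,q,R$. Throughout, $d\ge d_0$ for a sufficiently large constant $d_0$.

**Definition 3 (Minimax risk).** Let $\mathcal W_q$ be the set of graphons with $|\lambda_i|\le R|i|^{-1/q}$ for all $i$. Define
$$\mathcal R(n,\rho)=\inf_{\hat\sigma}\sup_{W\in\mathcal W_q}\mathbb E\|\hat\sigma-\sigma(W)\|_p,$$
where $\hat\sigma$ ranges over all randomized functions of $A$.

Since $\sum_i\lambda_i^2\le1$, the class $\mathcal W_2$ contains every graphon. For $W\in\mathcal W_q$ and $0<h\le1$,
$$\sum_i\min\{1,\lambda_i^2/h^2\}\lesssim h^{-q},\qquad \sum_{|\lambda_i|\le2h}|\lambda_i|^p\lesssim h^{p-q}.\tag{2}$$
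These follow by summing the decay bound. When $q=2$, the first follows instead from $\sum_i\lambda_i^2\le1$.

## 6. The minimax rate.

**Theorem 1 (Minimax rate).**
$$\mathcal R(n,\rho)\asymp n_*^{-\frac12(1-q/p)}.$$
Algorithm 1 attains the upper bound in polynomial time. The lower bound holds already for the stochastic block models in $\mathcal W_q$.

*Proof.* See Appendix B for the upper bound and Appendix C for the lower bound.

**Remark 1.** A Sobolev ball in the model of [11] lies in $\mathcal W_q$ with $1/q=s/k+1/2$ and a suitable $R$. For dense graphs, Theorem 1 gives the $\ell_2$ upper bound $(n\log n)^{-s/(2s+k)}$. The usual nonparametric rate $n^{-s/(2s+k)}$ is therefore not minimax in that model.

The estimator is built from the next three theorems. The first handles the large eigenvalues. Let $A^\circ$ be obtained from $A$ by deleting all edges at the $\lfloor10n/d\rfloor$ vertices of highest degree.

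**Theorem 2 (Large eigenvalues).** For every graphon,
$$\mathbb E\min\{1,\|\sigma(A^\circ/d)-\sigma(W)\|_\infty\}\lesssim\sqrt{\log d/d}.$$

*Proof.* See Appendix B, Step 1.

For the small eigenvalues we use cycles. Draw an independent $n'\sim\mathrm{Poisson}(n/2)$, and let $M$ be the restriction of $2A/d$ to the first $n'$ vertices. For the analysis only, we extend the sample when $n'>n$.

Let $\mathcal F(D,V)$ be the set of functions $f(x)=\sum_{\ell\ge3}c_\ell x^\ell$ such that
$$f'(x)=\int_{-D}^{D}b(t)e^{\mathrm itx}\,dt,\qquad\int|b|\le VD.$$
Such functions satisfy $|c_\ell|\le VD^\ell/\ell!$. Define
$$S_\ell=\sum_{v_1,\dots,v_\ell\text{ distinct}}M_{v_1v_2}M_{v_2v_3}\cdots M_{v_\ell v_1},\qquad S(f)=\sum_{\ell\ge3}c_\ell S_\ell .$$

**Theorem 3 (Cycle statistics).** For every graphon and every $f\in\mathcal F(D,V)$,
$$\Big\|S(f)-\sum_if(\lambda_i)\Big\|_{L^2}\le4V\Big(1+\sum_i\min\{1,D^2\lambda_i^2\}\Big)^{1/2}\exp\Big(\frac{2D}{\sqrt d}+\frac{4D^2}{n}\Big).$$

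*Proof.* See Appendix B, Step 2.

The two terms in the exponent produce the two regimes of Theorem 1.

To evaluate $S(f)$, let $\omega$ be a random $(n+2)$-th root of unity, taking each value with probability $(1+\operatorname{Re}\omega)/(n+2)$. Let $w$ be a diagonal matrix of independent copies of $2\omega$, and put
$$X(f)=\sum_{\ell=3}^nc_\ell\operatorname{tr}\big((wM)^\ell\big).$$

**Theorem 4 (Evaluation by random weights).** There is an event $\mathcal E$, independent of $w$ and of probability at least $1-C/n$, on which $n'\le n$ and the following holds. For all $f\in\mathcal F(D,V)$ with $D^2\le n_*$,
$$\mathbb E_wX(f)=S(f),\qquad\mathbb E_w|X(f)|^2\le V^2n^{C_*},$$
where $C_*$ is an absolute integer constant.

*Proof.* See Appendix B, Step 3.

### 6.1. Summary and Algorithm

We read the first $k_0$ eigenvalues of each sign from $A^\circ$. We obtain the others by inverting a smoothed counting function. The parameters are
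$$\kappa=\lceil p\rceil+1,\quad D=\frac q{80}\sqrt{n_*},\quad h=\frac{6\kappa}D,\quad k_0=\Big\lceil\frac{h^{-q}}{\log^{2p}d}\Big\rceil,\quad J=\Big\lceil\frac{Rk_0^{-1/q}}h\Big\rceil.$$
Let $\chi(y)=(\sin y/y)^{2\kappa}$ and $F(y)=\int_{-\infty}^y\chi\big/\int_{\mathbb R}\chi$. For $1\le j\le J$, define
$$f_j(x)=\big(1-\chi(x/h)\big)^2F(x/h-j).$$
This is a smooth version of $\mathbf 1\{x>jh\}$.

**Algorithm 1.**

1. Draw $n'$. If $n'>n$, return zero.
2. For $1\le i\le k_0$, set $\hat\lambda_i=\sigma(A^\circ/d)_i$.
3. For each $j\le J$, average $n^{C_*}$ copies of $\operatorname{Re}X(f_j)$ with independent weights. Project the average onto $[0,n^2]$ and call it $\hat N_j$.
4. For $i>k_0$, set $\hat\lambda_i=h\cdot\#\{j\le J:\hat N_j\ge i-\frac12\}$.
5. Project each $\hat\lambda_i$ onto $[0,Ri^{-1/q}]$.
6. Repeat steps 2–5 with $-A^\circ$ and $f_j(-x)$ to obtain $-\hat\lambda_{-i}$.

### 6.2. Computational complexity of Algorithm 1

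We count arithmetic operations. The Taylor coefficients of the $f_j$ do not depend on the data. The algorithm uses one symmetric eigenvalue decomposition and $2Jn^{C_*}$ evaluations of $X$. Each evaluation needs at most $n$ matrix products, and $J$ is polylogarithmic in $d$. The total is polynomial in $n$. We have not optimized the exponent.

## 7. Application to Network Comparison and Kernel Spectra

**Corollary 1 (Spectral distance).** Suppose that we observe independent graphs from $W,W'\in\mathcal W_q$, with the same $n$ and $\rho$. The minimax mean absolute error for estimating $\|\sigma(W)-\sigma(W')\|_p$ has order $n_*^{-\frac12(1-q/p)}$.

**Corollary 2 (Noiseless kernel matrices).** Suppose that we observe $K=(W(x_u,x_v)\mathbf 1\{u\ne v\})_{u,v\le n}$. The minimax $\ell_p$ risk over $\mathcal W_q$ has order $(n\log n)^{-\frac12(1-q/p)}$. The worst-case risk of $\sigma(K/n)$ is at least $c\,n^{-\frac12(1-q/p)}$.

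*Proof.* See Appendix D.

## 8. Conclusion.

The spectrum of a graphon can be estimated below the noise level of the adjacency matrix. The best resolution is $n_*^{-1/2}$, and it is reached in polynomial time. Our estimator uses knowledge of $\rho$, $q$ and $R$. The lower bound concerns the full class $\mathcal W_q$, so subclasses such as positive semidefinite or spherical kernels may allow faster rates.

---

# Appendix

Appendix A lists the published results that we use. Appendices B and C prove the two halves of Theorem 1, with Theorems 2–4 proved along the way. Appendix D proves the corollaries.

## Appendix A. Classic Results

**A1 (Poisson processes [15, Chapters 4 and 12]).** Let $\eta$ be a Poisson process of intensity $\nu$ on $[0,1]$. Write $\sum^{\ne}$ for a sum over $k$-tuples of distinct points of $\eta$. Mecke's formula states that, for $G\ge0$,
$$\mathbb E\sum\nolimits^{\ne}G(x,\eta\setminus x)=\nu^k\int\mathbb EG(x,\eta)\,dx.$$
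For bounded $g$, the multiple Wiener–Itô integrals $I_k(g;\eta)$ are defined for every finite configuration and are linear in $g$. They satisfy
$$\sum\nolimits^{\ne}g=\sum_{B\subseteq[k]}\nu^{k-|B|}I_{|B|}\Big(\int g\,dx_{B^c};\eta\Big),\qquad\mathbb E|I_k(g;\eta)|^2\le k!\,\nu^k\|g\|_2^2.$$

**A2 (Adjacency matrices [3, 16]).** Suppose that the edges are independent, with probabilities $P_{uv}\le d/n$. Each of the following holds with probability at least $1-1/n$.

- (a) $\|A-P\|\le C(\sqrt d+\sqrt{\log n})$.
- (b) If $A'$ is obtained by deleting the edges at any set of at most $10n/d$ vertices, and $A'$ has maximum degree $d'$, then $\|A'-P\|\le C(\sqrt d+\sqrt{d'})$.

Part (b) is stated in [16] with $d=n\max P_{uv}$. Appending two vertices joined with probability $d/n$ gives the form above.

**A3 (Sums of random matrices [21, 24]).**

- (a) For at most $n$ independent random vectors $Y_u$ in a Hilbert space,
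$$\mathbb E\Big\|\sum_u Y_u\otimes Y_u\Big\|\le C\Big\|\sum_u\mathbb EY_u\otimes Y_u\Big\|+C\log n\cdot\mathbb E\max_u|Y_u|^2.$$
- (b) Let $Y_1,\dots,Y_n$ be iid in dimension at most $n$, with $|Y_u|^2\le K$ and $\|\mathbb EY_uY_u^\top\|\le1$. With probability at least $1-n^{-3}$,
$$\Big\|\frac1n\sum_u Y_uY_u^\top-\mathbb EY_1Y_1^\top\Big\|\le C\sqrt{\frac{K\log n}n}+C\frac{K\log n}n.$$
- (c) Let $\xi_v$ be independent centered complex variables with $|\xi_v|\le3$. For real symmetric matrices $H_v$ of size at most $n$,
$$\mathbb P\Big(\Big\|\sum_v\xi_vH_v\Big\|>t\Big)\le4n\exp\Big(-ct^2\Big/\Big\|\sum_v H_v^2\Big\|\Big).$$

## Appendix B. Proof of the upper bound in Theorem 1

The proof has four steps.

1. We bound the error of the empirical eigenvalues uniformly.
2. We expand the cycle statistic in the edge noise and the vertex noise.
3. We show that the spectrum of $wM$ stays near the real axis, where band-limited functions are small.
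4. We convert smoothed counts into eigenvalues and add up the errors.

### Step 1: The large eigenvalues (Theorem 2)

A vertex has degree above $6d$ with probability at most $2^{-6d}$. By Markov's inequality, $A^\circ$ has maximum degree at most $6d$ with probability at least $1-1/d$. By A2(b), $\|A^\circ-P\|/d\lesssim d^{-1/2}$ with probability at least $1-2/d$.

Put $\varepsilon=\sqrt{\log n/n}\le\sqrt{\log d/d}$. By Weyl's inequality, it remains to prove
$$\mathbb E\|\sigma(P/d)-\sigma(W)\|_\infty\lesssim\varepsilon.\tag{3}$$

Let $\tau=4C_1\varepsilon$, where the absolute constant $C_1\ge1$ is fixed below. Let $\Lambda$ be the diagonal matrix of eigenvalues with $|\lambda_i|>\tau$. There are at most $\tau^{-2}\le n$ of them. Let $\Phi(x)$ be the vector of corresponding eigenfunctions, and write
$$W(x,y)=\Phi(x)^\top\Lambda\Phi(y)+W^\flat(x,y).$$
By (1), the first term is at most $1/\tau$ in absolute value, and $\|W^\flat(x,\cdot)\|_2\le1$. The operator with kernel $W^\flat$ has norm at most $\tau$.

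*The remainder.* Let $K^\flat$ be the sample matrix of $W^\flat$, with zero diagonal. It is four times the average of its restrictions to $U\times U^c$, over all $U\subseteq[n]$. Fix $U$. Given $(x_u)_{u\in U}$, the columns $Y_v$ of this restriction are independent.

Their conditional second moment matrix is the Gram matrix of the functions $W^\flat(x_u,\cdot)$. By A3(a), its expected norm is at most $C(n\tau^2+\log n)\lesssim\log n$.

Given $x_v$, the quantity $|Y_v|^2$ is a sum of at most $n$ independent variables in $[0,(1+1/\tau)^2]$, each of mean at most one. Bernstein's inequality gives
$$\mathbb E\max_v|Y_v|^2\lesssim n+\tau^{-2}\log n\lesssim n.$$
A second application of A3(a) yields $\mathbb E\|K^\flat\|\lesssim\sqrt{n\log n}$.

*The leading part.* Let $Y$ have rows $\Phi(x_u)^\top/\sqrt n$, and put $Q=Y\Lambda Y^\top$ and $\Gamma=Y^\top Y$. The diagonal entries of $Q$ are at most $1/(n\tau)\le\varepsilon$ in absolute value. Hence $\mathbb E\|P/d-Q\|\lesssim\varepsilon$.

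Let $n_\pm$ count positive and negative eigenvalues, and let $t>0$. Taking both Schur complements of $\begin{pmatrix}-I&Y\\Y^\top&-t\Lambda^{-1}\end{pmatrix}$ gives
$$\#\{\text{eigenvalues of }Q\text{ above }t\}=n_+(\Gamma-t\Lambda^{-1})-n_-(\Lambda).\tag{4}$$

Put $\Sigma_t=I+t^2\Lambda^{-2}$. By (1), $|\Sigma_t^{-1/2}\Phi(x)|^2\le t^{-2}$. By A3(b) and a union bound, we can choose $C_1$ so that, with probability at least $1-1/n$,
$$\pm(\Gamma-I)\preceq(C_1\varepsilon/t)\,\Sigma_t\qquad\text{for all }t\in\varepsilon\mathbb Z\cap[\tau,3].$$
On this event, $\Gamma-t\Lambda^{-1}$ lies between the two diagonal matrices with entries
$$1-t/\lambda_i\pm C_1\varepsilon\,(1/t+t/\lambda_i^2).$$
If $|\lambda_i-t|\ge\tau$, then
$$C_1\varepsilon\Big(\frac{|\lambda_i|}t+\frac t{|\lambda_i|}\Big)\le C_1\varepsilon\Big(2+\frac{|\lambda_i-t|}\tau\Big)\le\frac34|\lambda_i-t|.$$
Both entries then have the sign of $1-t/\lambda_i$. By (4), the number of eigenvalues of $Q$ above $t$ lies between $\#\{i:\lambda_i>t+\tau\}$ and $\#\{i:\lambda_i>t-\tau\}$.

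The same argument applies to $-Q$. Thus $\|\sigma(Q)-\sigma(W)\|_\infty\le2\tau+\varepsilon$ on this event. Off the event, the norm in (3) is at most one. This proves (3). $\square$

### Step 2: The variance of the cycle statistic (Theorem 3)

The first $n'$ latent points form a Poisson process $\eta$ of intensity $\nu=n/2$. Write
$$A_{uv}/\rho=W(x_u,x_v)+Z_{uv}.$$
Given $\eta$, the $Z_{uv}$ with $u<v$ are independent and centered, with variance at most $1/\rho$. Let $W^{(j)}$ be the kernel of $T^j$, defined pointwise by integrating along paths. It takes values in $[0,1]$.

*The expansion.* In $S_\ell$, choose either $W$ or $Z$ on each edge of the cycle. Fix the endpoints of the $Z$-edges. The other vertices range over $\eta$ with these endpoints removed, and we expand their sum by A1. Each of them is either integrated out or becomes a variable of a multiple integral.

Call a position *active* if it is not integrated out. The term with no active position is $\sum_i\lambda_i^\ell$.

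Consider a term with $k\ge1$ active positions. Consecutive active positions are joined either by a $Z$-edge or by a kernel $W^{(j)}$ with $j\ge1$. Let $E\subseteq\mathbb Z/k$ be the set of gaps occupied by $Z$-edges. Put $r=k-|E|$, and let $s$ be the number of active positions that meet no $Z$-edge. For a bounded function $\Psi$ of $k$ variables, define
$$\mathcal I_{k,E}(\Psi)=\nu^{-k}\sum\nolimits^{\ne}\Big(\prod_{i\in E}Z_{v_iv_{i+1}}\Big)I_s\big(\Psi;\eta\setminus\{x_{v_i}\}\big).$$
The sum is over the $k-s$ endpoints of $Z$-edges, and $I_s$ acts on the other $s$ variables.

Counting each term once for each of its $k$ active positions gives
$$S_\ell-\sum_i\lambda_i^\ell=\sum_{k,E}\frac\ell k\sum_{j_1,\dots,j_k}\mathcal I_{k,E}\Big(\prod_{i\notin E}W^{(j_i)}(x_i,x_{i+1})\Big).\tag{5}$$
Here the $j_i\ge1$ sum to $\ell$, and $j_i=1$ for $i\in E$. Since $\ell\ge3$, the cases with $r=0$ and $k\le2$ do not occur.

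*One term.* Let $a_E$ be the number of automorphisms of the graph formed by the $Z$-edges and their endpoints. Group the tuples in $\mathcal I_{k,E}$ by their set of $Z$-edges. Each group has $a_E$ members, and different groups are orthogonal given $\eta$. Cauchy–Schwarz within each group, followed by Mecke's formula and the bound in A1, gives
$$\mathbb E|\mathcal I_{k,E}(\Psi)|^2\le a_E\,s!\,\nu^{-k}\rho^{-(k-r)}\|\Psi\|_2^2.$$
If $r\ge1$, the $Z$-edges form $r-s$ disjoint paths, so $a_E\le2^{r-s}(r-s)!$. If $r=0$, then $a_E=2k$. In both cases,
$$\mathbb E|\mathcal I_{k,E}(\Psi)|^2\le2^k\,r!\,\nu^{-r}(\nu\rho)^{-(k-r)}\|\Psi\|_2^2.\tag{6}$$

*Summing over lengths.* The expansion of $S_\ell$ has at most $4^\ell$ terms, each of $L^2$ norm at most $\sqrt{2^\ell\ell!}$. Since $|c_\ell|\le VD^\ell/\ell!$, we may multiply (5) by $c_\ell$, sum over $\ell$, and rearrange in $L^2$.

Let $\Delta_k=\{z\in\mathbb R_+^k:\sum_i z_i=1\}$, with volume $1/(k-1)!$. We have
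$$\ell c_\ell=\int b(t)\frac{(\mathrm it)^{\ell-1}}{(\ell-1)!}\,dt,\qquad\frac1{(\ell-1)!}=\int_{\Delta_k}\prod_i\frac{z_i^{j_i-1}}{(j_i-1)!}\,dz.$$
Terms with $\ell\le2$ may be included because $c_1=c_2=0$. We obtain
$$S(f)-\sum_if(\lambda_i)=\sum_{k,E}\frac1k\,\mathcal I_{k,E}(\Psi_{k,E}),$$
where
$$\Psi_{k,E}=\int b(t)(\mathrm it)^{k-1}\int_{\Delta_k}\prod_{i\notin E}K_{tz_i}(x_i,x_{i+1})\,dz\,dt,\qquad K_u=\sum_{j\ge1}\frac{(\mathrm iu)^{j-1}}{(j-1)!}W^{(j)}.$$

*Bounding the kernels.* The kernel $K_u$ is symmetric and $K_u(x,\cdot)=e^{\mathrm iuT}W(x,\cdot)$. Hence
$$\int|K_u(x,y)|^2dy\le1.\tag{7}$$
Put $\gamma(x)=\sum_i|\lambda_i|\min\{2,D|\lambda_i|\}\phi_i(x)^2$. For $x,y$ satisfying (1),
$$K_u(x,y)=W(x,y)+\sum_i\lambda_i(e^{\mathrm iu\lambda_i}-1)\phi_i(x)\phi_i(y).$$
So for $|u|\le D$,
$$|K_u(x,y)|^2\le\Big(1+\sqrt{\gamma(x)\gamma(y)}\Big)^2\le\tfrac12(1+\gamma(x))^2+\tfrac12(1+\gamma(y))^2.\tag{8}$$
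Cauchy–Schwarz and (1) give $\gamma(x)^2\le\sum_i\min\{2,D|\lambda_i|\}^2\phi_i(x)^2$. Therefore
$$g:=\|1+\gamma\|_2\le1+2\Big(\sum_i\min\{1,D^2\lambda_i^2\}\Big)^{1/2}.$$

If $E\neq\emptyset$, the factors $K$ in $\Psi_{k,E}$ lie along disjoint paths. Integrating from the ends with (7) shows that their product has $L^2$ norm at most one.

If $E=\emptyset$, apply (8) to one factor. This leaves a path with a weight $(1+\gamma)^2$ at one end, and we integrate from the other end. The product then has $L^2$ norm at most $g$. This also covers $k=1$ and $k=2$.

In every case $\|\Psi_{k,E}\|_2\le VgD^k/(k-1)!$. There are $\binom kr$ sets $E$ for each $r$. Writing $e=k-r$ and using (6),
$$\Big\|S(f)-\sum_if(\lambda_i)\Big\|_{L^2}\le Vg\sum_{e\ge0}\frac{(2D/\sqrt d)^e}{e!}\sum_{r\ge0}\frac{(2D/\sqrt n)^r}{\sqrt{r!}}.$$
Cauchy–Schwarz gives $\sum_rx^r/\sqrt{r!}\le\sqrt2\exp(x^2)$, and the theorem follows. $\square$

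### Step 3: Evaluation by random weights (Theorem 4)

Let $\mathcal E$ be the event that $n'\le n$ and that the bound in A2(a) holds. We condition on the graph, the latent points and $n'$, and assume $\mathcal E$.

Summing over roots of unity gives $\mathbb E(2\omega)=1$ and $\mathbb E(2\omega)^k=0$ for $2\le k\le n$. In $\operatorname{tr}((wM)^\ell)$, every closed walk that repeats a vertex therefore has mean zero. This proves $\mathbb E_wX(f)=S(f)$.

Let $M_0$ be the restriction of $2P/d$ to the first $n'$ vertices. Its rows have squared norm at most $4/n$, and $\|M_0\|\le2$. Moreover,
$$\|M-M_0\|\le\beta:=C(\sqrt d+\sqrt{\log n})/d.$$
Let $Y_*$ be the largest absolute imaginary part of an eigenvalue of $wM$. We claim that
$$\mathbb P_w(Y_*\ge y)\le Cn^2e^{-cny^2}\qquad\text{for }y\ge40\beta.\tag{9}$$

Fix such a $y$. Let $M_>$ be the spectral part of $M_0$ with $|\lambda|>y/40$, so that $\|M-M_>\|\le y/20$. Put $\xi=w-I$. For $|\operatorname{Im}\zeta|\ge y$, write
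$$G_\zeta=M_>(\zeta-M_>)^{-1}=B_\zeta U_\zeta B_\zeta,$$
where $B_\zeta=|G_\zeta|^{1/2}$ is real symmetric and $U_\zeta$ is unitary. Then $\|B_\zeta\|^2\le1+|\zeta|/y\le2|\zeta|/y$.

*Concentration.* Every nonzero eigenvalue $\lambda$ of $M_>$ satisfies $|\lambda||\zeta-\lambda|\ge y|\zeta|/80$. Indeed, both factors are at least $y/40$, and one is at least $|\zeta|/2$. The columns $b_v$ of $B_\zeta$ therefore satisfy
$$|b_v|^2\le\frac{80}{y|\zeta|}(M_0^2)_{vv}\le\frac{320}{ny|\zeta|}.$$
It follows that
$$\Big\|\sum_v(b_vb_v^\top)^2\Big\|\le\max_v|b_v|^2\,\|B_\zeta\|^2\le\frac{640}{ny^2}.$$
By A3(c), $\|B_\zeta\xi B_\zeta\|\le1/4$ except with probability $4ne^{-cny^2}$.

Apply this at the points $\zeta_0=t_0+\mathrm iy$ with $t_0\in y\mathbb Z$ and $|t_0|\le2\|M\|+y$. There are at most $Cn$ of them. Now let $|\zeta|\le2\|M\|$ and $|\operatorname{Im}\zeta|\ge y$, and take $t_0$ nearest to $\operatorname{Re}\zeta$. Then $|\zeta_0-\lambda|\le2|\zeta-\lambda|$ for all real $\lambda$. So $B_\zeta$ equals $B_{\zeta_0}$ times a commuting matrix of norm at most $\sqrt2$. Outside an event of the probability in (9), we thus have
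$$\|B_\zeta\xi B_\zeta\|\le1/2\quad\text{for all such }\zeta.$$

*Excluding eigenvalues.* The matrices $wM$ and $Mw$ have the same eigenvalues, all of modulus at most $2\|M\|$. Suppose that $Mwu=\zeta u$ with $|\operatorname{Im}\zeta|\ge y$. Put $z=(M-M_>)wu$, so that $|z|\le y|u|/10$.

We drop the subscript $\zeta$. Since $(\zeta-M_>)^{-1}=(I+G)/\zeta$,
$$u=G(\xi u+z/\zeta)+z/\zeta.$$
With $a=B(\xi u+z/\zeta)$, this gives
$$u=BUa+z/\zeta,\qquad a=B\xi B\,Ua+Bwz/\zeta.$$
Hence $|a|\le4\|B\||z|/|\zeta|$, and
$$|u|\le(4\|B\|^2+1)|z|/|\zeta|\le9|z|/y\le0.9|u|.$$
Thus $u=0$, which proves (9).

*The second moment.* The integral formula for $f'$ gives $|f(\zeta)|\le VD|\zeta|e^{D|\operatorname{Im}\zeta|}$. At an eigenvalue $\zeta$ of $wM$, we have $D|\zeta|\le C\sqrt n\log n\le n/6$. The Taylor terms of degree above $n$ then sum to at most $V$ in absolute value. Consequently $|X(f)|\le Vn^2e^{DY_*}$.

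Integrating (9) gives
$$\mathbb E_we^{2DY_*}\le e^{80D\beta}+Cn^3e^{CD^2/n}.$$
Since $D^2\le n_*$, we have $D^2/n\le\log n$ and
$$D\beta\le C\log d+C\frac{\log d}{\sqrt d}\sqrt{\log n}\le C\log n.$$
All constants in this step are absolute, so the theorem follows. $\square$

### Step 4: From smoothed counts to eigenvalues

*The test functions.* Each $f_j$ vanishes to order four at zero and takes values in $[0,1]$ on the real line. It is entire of exponential type at most $6\kappa/h=D$. Its derivative is bounded on $\mathbb R$, with $\|f_j'\|_1\le2\|\chi'\|_1+1$. By the Paley–Wiener theorem, $f_j\in\mathcal F(D,C)$.

The decay of $\chi$ gives
$$|f_j(x)-\mathbf 1\{x>jh\}|\le C\min\{1,x^2/h^2\}\,(1+|x/h-j|)^{-p-2}.\tag{10}$$
For $x>jh$, this uses $1-f_j(x)\le2\chi(x/h)+1-F(x/h-j)$.

We treat positive indices, since negative ones are handled identically. Put
$$N(t)=\#\{i:\lambda_i>t\},\qquad N_j=\sum_{i\ne0}f_j(\lambda_i),\qquad\lambda_i^*=h\cdot\#\{j\le J:N_j\ge i-\tfrac12\}.$$
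By (2), $0\le N_j\le Ch^{-q}\le n^2$. The projections in Algorithm 1 can therefore only reduce errors.

*Bias.* For an integer $s\ge1$, let $e_{j,s}$ be the sum of the right side of (10) over eigenvalues $x$ with $|x/h-j|\ge s$. By (2),
$$\sum_je_{j,s}\lesssim s^{-p-1}h^{-q}.$$
Since $0\le f_j\le1$,
$$N((j+s)h)-e_{j,s}\le N_j\le N((j-s)h)+e_{j,s}.$$

Suppose that $\lambda_i^*\ge\lambda_i+sh$. Let $j$ be the largest index with $N_j\ge i-\frac12$. Then $jh\ge\lambda_i^*$, so $N((j-s)h)\le i-1$. Hence
$$1\le i-N((j-s)h)\le e_{j,s}+\tfrac12.$$
For a given $j$, at most $2e_{j,s}$ integers $i$ satisfy this.

Suppose instead that $i>k_0$ and $\lambda_i^*<\lambda_i-(s+1)h$. As $\lambda_i\le Jh$, there is a smallest $j\le J$ with $N_j<i-\frac12$. Then $(j-1)h\le\lambda_i^*$, so $N((j+s)h)\ge i$. Hence
$$0\le N((j+s)h)-i<e_{j,s}-\tfrac12.$$
Again at most $2e_{j,s}$ integers qualify. We conclude that
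$$\#\{i>k_0:|\lambda_i^*-\lambda_i|>(s+1)h\}\lesssim s^{-p-1}h^{-q}.$$

Errors above $2h$ thus contribute $O(h^{p-q})$ to the sum of $p$-th powers. Among errors at most $2h$, only $O(h^{-q})$ indices have $\lambda_i^*>0$, and the others are controlled by (2). Therefore
$$\sum_{i>k_0}|\lambda_i^*-\lambda_i|^p\lesssim h^{p-q}.\tag{11}$$

*Stochastic error.* We have $n_*/n\le2\log d$. Indeed, if $d\ge\sqrt n$ then $\log n\le2\log d$, and otherwise $\rho\le1/d$. Our choice of $D$ therefore gives
$$2D/\sqrt d+4D^2/n\le(q/8)\log d.$$
Also $d\lesssim h^{-2}$. Theorems 3 and 4, together with (2), yield
$$\mathbb E\big[|\hat N_j-N_j|\mathbf 1_{\mathcal E}\big]\lesssim h^{-q/2}d^{q/8}\lesssim h^{-3q/4}.$$

Let $\tilde\lambda_i$ be the output of step 4 of the algorithm. Both $\tilde\lambda_i$ and $\lambda_i^*$ lie in $[0,Jh]$, and
$$\sum_{i>k_0}|\tilde\lambda_i-\lambda_i^*|\le h\sum_j\big(|\hat N_j-N_j|+1\big).$$
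Since $J\lesssim(\log d)^{2p/q}$,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{i>k_0}|\tilde\lambda_i-\lambda_i^*|^p\Big]\lesssim(Jh)^ph^{-3q/4}\lesssim h^{p-q}.\tag{12}$$

*Total error.* By Theorem 2, the indices $i\le k_0$ contribute at most
$$Ck_0^{1/p}\sqrt{\log d/d}\lesssim h^{-q/p}(\log d)^{-2}\cdot h(\log d)^{3/2}\le h^{1-q/p}$$
to the expected $\ell_p$ loss on $\mathcal E$.

Because $p>q$, the final projection bounds the loss by a constant. The complement of $\mathcal E$ therefore contributes $O(1/n)$. With (11) and (12), the risk is $O(h^{1-q/p})$, and $h\asymp n_*^{-1/2}$. $\square$

## Appendix C. Proof of the lower bound in Theorem 1

We construct two priors with matching moments and use them to prescribe the eigenvalues of two families of block models. The first family gives the term $d\log^2d$, and the second gives $n\log n$. The notation $o(1)$ refers to $d\to\infty$, uniformly in $n\ge d$.

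### Step 1: Two priors with matching moments

For an integer $L\ge2$, consider the Jackson kernel
$$\mathcal J(\alpha)=c_L\Big(\frac{\sin(L\alpha/2)}{\sin(\alpha/2)}\Big)^4,$$
normalized to have mean one on the circle. It is a trigonometric polynomial of degree $2L-2$, and $c_L\asymp L^{-3}$.

Put $\alpha_j=\pi j/(4L)$ for $0\le j<8L$. For $b\in\{0,1\}$, define
$$\pi_b=\frac1{4L}\sum_{j\equiv b\ (\mathrm{mod}\ 2)}\mathcal J(\alpha_j)\,\delta_{\sin\alpha_j}.$$
Each grid integrates trigonometric polynomials of degree below $4L$ exactly. Thus $\pi_0$ and $\pi_1$ are probability measures with the same moments up to order $2L$. Their second moment is
$$\frac1{2\pi}\int_{-\pi}^\pi\mathcal J(\alpha)\sin^2\alpha\,d\alpha\lesssim L^{-2}.$$

Let $a=\sin(\pi/(4L))\asymp1/L$. Then $\pi_1(\{a\})\ge c$, whereas every nonzero atom of $\pi_0$ has absolute value at least $1.8a$.

We use two choices of $L$ and of a scale $s$:

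| Family | $L$ | $s$ | order of $s/L$ |
|---|---|---|---|
| 1 | $\lceil\log d\rceil$ | $1/(9\sqrt d)$ | $(d\log^2d)^{-1/2}$ |
| 2 | $\lceil\log n\rceil$ | $\frac17\sqrt{L/n}$ | $(n\log n)^{-1/2}$ |

Set $m=\lfloor c_1(L/s)^q\rfloor$. In both cases $m4^{-L}=o(1)$. Under hypothesis $b$, let $\theta_1/s,\dots,\theta_m/s$ be independent with law $\pi_b$.

Call $\theta$ *admissible* if $\sum_i|\theta_i|^q\le1/10$. Choose $c_1$ small enough that $m\,\mathbb E|\theta_i|^q\le1/40$ under both priors. Hoeffding's inequality gives
$$\mathbb P\Big(\sum_i|\theta_i|^q>\frac1{20}\Big)\le\exp\big(-c(Ls)^{-q}\big)=o(1/m).\tag{13}$$
This also holds when some coordinates use $\pi_0$ and the others use $\pi_1$.

### Step 2: Eigenvalues hidden by edge noise

For admissible $\theta$, define on the uniform cube $\{\pm1\}^m$ the Riesz product kernel
$$W_\theta(x,y)=\frac12+\frac14\operatorname{Im}\prod_{j=1}^m(1+\mathrm i\theta_jx_jy_j).$$
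For other $\theta$, put $W_\theta=1/2$. The product has modulus at most $e^{1/20}$, so $W_\theta\in[1/8,7/8]$.

The characters of the cube diagonalize this kernel. Apart from zeros, its eigenvalues are $1/2$, the numbers $\theta_j/4$, and the numbers $\pm\frac14\prod_{j\in B}\theta_j$ for sets $B$ of odd size at least three.

We change the prior one coordinate at a time. At coordinate $i$, condition on all other $\theta_j$ and on all latent coordinates except the $i$-th. By (13), at a cost $o(1/m)$ we may assume $\sum_{j\ne i}|\theta_j|^q\le1/20$. Then $\theta$ is admissible whenever $|\theta_i|\le s$.

The edge probabilities have the form
$$\rho(a_{uv}+b_{uv}\theta_i\epsilon_u\epsilon_v),\qquad a_{uv}\in[\tfrac18,\tfrac78],\quad|b_{uv}|\le\tfrac38,$$
where the $\epsilon_u$ are independent uniform signs. Let $\mathbb Q$ be the law of the graph when $\theta_i=0$, and let $\psi_{uv}$ be the edge indicators standardized under $\mathbb Q$. Given $\theta_i$ and $\epsilon$, the likelihood ratio is
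$$\prod_{u<v}(1+\theta_i\epsilon_u\epsilon_v\beta_{uv}\psi_{uv}),\qquad\beta_{uv}^2=\frac{\rho b_{uv}^2}{a_{uv}(1-\rho a_{uv})}\le9\rho.$$

Expand the product and average over $\epsilon$. Only *even* edge sets $H$ survive, meaning those in which every degree is even. Let $\mathcal L_b$ be the likelihood ratio after also averaging $\theta_i$ under prior $b$. The products $\prod_{uv\in H}\psi_{uv}$ are orthonormal, and the moments match up to order $2L$. Hence
$$\|\mathcal L_0-\mathcal L_1\|_{L^2(\mathbb Q)}^2\le4\sum_{H\text{ even},\ |H|>2L}(9\rho s^2)^{|H|}.$$
For $z=1/(2n)$,
$$\sum_{H\text{ even}}z^{|H|}=\mathbb E\prod_{u<v}(1+z\epsilon_u\epsilon_v)\le\mathbb E\exp\Big(\frac z2\Big(\sum_u\epsilon_u\Big)^2\Big)\le(1-zn)^{-1/2}=\sqrt2.$$
Since $9\rho s^2=1/(9n)\le z/4$, one change costs at most $2\cdot4^{-L}+o(1/m)$ in total variation. After all $m$ changes, the two laws of the graph are at distance $o(1)$.

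### Step 3: Eigenvalues hidden by vertex sampling

The latent space now consists of the cube $\{\pm1\}^m$ and $2m$ further points $(j,\pm)$, which we call hubs. Put $Z_\theta=1+\sum_j\theta_j^2$. Give the cube total mass $1/Z_\theta$, spread uniformly, and give each hub $(j,\pm)$ mass $\theta_j^2/(2Z_\theta)$.

Between the hub $(j,\pm)$ and the cube point $x$, the kernel equals $(1\pm x_j)/2$. Everywhere else it equals $1/2$. Only the masses depend on $\theta$.

Let $u_j$ equal $\pm1$ on $(j,\pm)$ and zero elsewhere. Let $v_j$ equal $x_j$ on the cube and zero elsewhere. These functions are orthogonal to each other and to the constants. The kernel is
$$\tfrac12+\tfrac12\sum_j(u_j\otimes v_j+v_j\otimes u_j).$$
Apart from zeros, its eigenvalues are therefore $1/2$ and $\pm|\theta_j|/(2Z_\theta)$.

We can generate the latent sample as follows. Draw $\mathrm{Poisson}(2n)$ uniform cube points. For each $j$, draw $\mathrm{Poisson}(2n\theta_j^2)$ hubs of index $j$ with uniform signs. Keep $n$ of all these points, chosen in uniformly random order. With probability at least $1-e^{-cn}$ there are enough points, and then the sample has the correct law.

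Only the $m$ hub counts depend on $\theta$. Their means lie in $[0,U]$, where $U=2ns^2=2L/49$. The first $L$ moments of these means agree under the two priors. Expanding $e^{-u}u^k/k!$ in powers of $u$ bounds the $\ell_1$ distance between the two laws of one count by
$$\sum_{r>L}\frac{(2U)^r}{r!}\le\sum_{r>L}\Big(\frac{2eU}r\Big)^r\le4^{-L}.$$
The two laws of the latent sample are thus at total variation distance at most $m4^{-L}+2e^{-cn}=o(1)$. The same bound holds for the kernel matrix and for the graph.

### Step 4: Separation of the spectra

In either family, admissibility implies that the eigenvalues other than $1/2$ satisfy $\sum|\lambda|^q\le1/2$. The $i$-th largest of them in absolute value is at most $(2i)^{-1/q}\le(i+1)^{-1/q}$. So the model belongs to $\mathcal W_q$ with probability $1-o(1)$.

Put $h_0=sa/4$ in the first family and $h_0=sa/2$ in the second. Under hypothesis 1, with probability $1-o(1)$, at least $cm$ eigenvalues lie in $[0.9h_0,h_0]$.

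Under hypothesis 0, an admissible model has no eigenvalue in $[0.5h_0,1.5h_0]$. For the first family, this also uses that the higher products are at most $s^3=o(h_0)$ in absolute value.

The spectra under the two hypotheses therefore lie, with probability $1-o(1)$, in two sets at $\ell_p$ distance at least
$$\Delta=0.4\,h_0(cm)^{1/p}\asymp(s/L)^{1-q/p}.$$
An estimator with worst-case risk at most $\Delta/20$ would identify either hypothesis with probability at least $0.9-o(1)$. This contradicts Steps 2 and 3. Taking the larger of the two values of $s/L$ proves the lower bound. $\square$

## Appendix D. Proofs of Corollaries 1 and 2

**Corollary 1.** The upper bound follows from Theorem 1 and the triangle inequality.

For the lower bound, use either family of Appendix C. Draw $W'$ under hypothesis 0 and, independently, $W$ under hypothesis $b$. The two laws of the pair of graphs are at total variation distance $o(1)$. If $b=1$, the spectral distance is at least $\Delta$ with probability $1-o(1)$.

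If $b=0$, recall that $\pi_0$ has at most $4L$ atoms. With probability at least $0.99$, the vectors $\theta$ and $\theta'$ agree after reordering in all but $O(L\sqrt m)$ coordinates. Matching the spectra accordingly incurs three costs.

- The unmatched coordinates cost $O(s(L\sqrt m)^{1/p})$.
- In the first family, the higher products cost $O(s^{3(1-q/p)})$.
- In the second family, $|Z_\theta-Z_{\theta'}|=O(L\sqrt m\,s^2)$, which costs $O(L\sqrt m\,s^3m^{1/p})$.

Each is $o(\Delta)$. The testing argument of Appendix C, Step 4, now gives a lower bound of order $\Delta$. $\square$

**Corollary 2.** From $K$ we can simulate a graph with $\rho=1$, so Theorem 1 gives the upper bound. The second family of Appendix C gives the lower bound, because its total variation estimate applies to $K$.

For the last assertion, use the second family with $\theta_j=1/(4\sqrt n)$ for all $j$ and $m=\lfloor cn^{q/2}\rfloor$. This vector is admissible for small $c$. The kernel has at least $m$ eigenvalues above $c'/\sqrt n$, for a constant $c'>0$.

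The expected number of sampled hubs is at most $m/16$, so with probability at least $1/2$ there are at most $m/8$. In that case $K+I/2$ has rank at most $1+m/4$, and $K$ has at most that many positive eigenvalues. The loss of $\sigma(K/n)$ is then at least of order $m^{1/p}/\sqrt n\asymp n^{-\frac12(1-q/p)}$. $\square$
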